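# Calibration at Every Scale: The Optimal Accuracy of Long Generations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model with KL error $\varepsilon$ per token can generate text that drifts arbitrarily far from the language. For stationary sources, we determine how much of this drift a black-box decoder can remove. Given a forward and a reverse model, a decoder with logarithmic overhead produces an infinite text in which every window, of every length $n$ and at every time, is within $O(\sqrt{n\varepsilon}\,\log 2n)$ of real text in total variation. Up to the logarithm, this is the guarantee the model has for its first $n$ tokens. The decoder needs no data and no assumption on mixing or memory. In KL divergence, the best per-token error attainable with polynomially many queries is $\varepsilon^{2/3}$, although $\varepsilon$ is attainable with unlimited queries. Without the reverse model it is $\varepsilon^{1/2}$. All of these rates are tight up to logarithmic factors.

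## 1 Introduction

Language models are trained to predict real text, and are then asked to continue their own. Braverman et al. (2020) showed how far apart these tasks can be: the entropy of generated text climbs well above the model's loss on real text. They also showed that accuracy does not prevent this. If the KL error is $\varepsilon$ per token, a bounded statistic of the first $T$ tokens is controlled only to within about $\sqrt{\varepsilon T}$, and after $1/\varepsilon$ tokens the model may be emitting noise. Their global correction is intractable, and they left open a calibration theory for future-aware methods such as reverse language models.

This paper asks: *can an accurate model be decoded so that its text is as good at every later time as it is at the start?* We require this for all window lengths at once. Short windows alone could be matched by discarding the model's memory, and long windows alone would tolerate a large bias in local statistics.

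| Decoder's access | $\mathrm{TV}\le\sqrt{n\varepsilon'}$ in all windows | $\mathrm{KL}\le n\varepsilon'$ in all windows |
|---|---|---|
| Forward model, polynomially many queries | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |
| Forward and reverse models, polynomially many queries | $\varepsilon$ | $\varepsilon^{2/3}$ |
| Forward model, unlimited queries | $\varepsilon$ | $\varepsilon$ |

*Table 1: The smallest achievable $\varepsilon'$, up to logarithmic factors, where $n$ is the window length. Each entry is both an upper and a lower bound.*

**Our contributions.** First, we give a decoder that removes error amplification for all bounded statistics at all scales. It drafts a segment with the forward model, and then uses the reverse model to correct the segment on successively shorter intervals. The output is exactly stationary, and its asymptotic perplexity is no worse than that of the forward model. The overhead is $O(\log(1/\varepsilon))$ queries per token. With a different setting of its one parameter, the decoder has KL error $O(n\varepsilon^{2/3})$ in every window.

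Second, we show that the exponent $2/3$ is optimal, and that improving it takes $\exp(\varepsilon^{-\Omega(1)})$ queries. Every efficient decoder must, on some source, either bias the statistics of short windows or produce impossible long ones.

Third, we show that the reverse model is necessary. An efficient decoder with only a forward model cannot beat periodic restarts by more than logarithmic factors.

## 2 Related Work

**Entropy calibration.** Braverman et al. (2020) match a chosen statistic by an exponential tilt fitted to data. Cao, Valiant and Liang (2025) match entropy to log loss in polynomial time, assuming that future entropy can be learned by regression. Uffenheimer and Weinstein (2026) implement next-token tilts by rejection sampling, with a guarantee on real contexts. These results need no stationarity, and they treat specified statistics over a fixed horizon. We assume stationarity and control the entire distribution of every window over an unbounded horizon.

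**Compounding errors.** Imitation learning quantifies how one-step errors grow with the horizon (Ross and Bagnell, 2010; Foster, Block and Misra, 2024), and can reduce the growth by querying an expert (Ross, Gordon and Bagnell, 2011). Rohatgi et al. (2025) use backtracking to keep the errors of a process verifier from compounding. Their target is a tilt of the base model, whereas here the base model itself is the source of error.

**Reverse models.** Agreement between the two reading directions is an established decoding heuristic (Liu et al., 2016), and Scheinker (2026) uses round trips to predict rollout error. Papadopoulos, Wenger and Hongler (2024) find that reverse language models have slightly higher loss than forward ones. Arnon et al. (2026) prove cryptographic separations between generation orders. To our knowledge, neither a guarantee at all scales nor the separations in Table 1 were previously known.

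**Couplings and query lower bounds.** Our correction step is the maximal coupling used in speculative sampling (Leviathan, Kalman and Matias, 2023; Chen et al., 2023). What is new is the target of the coupling and its recursive use with one common random threshold per scale. Our main lower bound uses the classical hardness of predicting Fourier coefficients (cf. Aaronson, 2010). It encodes an orthogonal circuit in local linear constraints, an idea familiar from the complexity of linear systems (Harrow, Hassidim and Lloyd, 2009; see also Andoni, Krauthgamer and Pogrow, 2019).

## 3 Preliminaries

The *source* $p$ is a stationary process over a vocabulary of size $M$, and $p_n$ is the law of $n$ consecutive tokens. Stationarity describes text cropped at a uniformly random position of a long stream. We do not assume ergodicity, mixing or finite memory.

A *forward model* $F$ returns a next-token distribution for any string. A *reverse model* $R$ returns a previous-token distribution. Each such call is one *query*. Starting from the empty string, the models define laws $F_n$ and $R_n$ on strings of length $n$. We write $F(w)$ for $F_{|w|}(w)$, and $R(x\mid y)$ for the probability that $R$ prepends $x$ to $y$. The models are *$\varepsilon$-accurate* if
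$$
\mathrm{KL}(p_n\|F_n)\le n\varepsilon,\qquad \mathrm{KL}(p_n\|R_n)\le n\varepsilon\qquad\text{for all } n. \tag{1}
$$
This is the assumption of Braverman et al., imposed at each length. Throughout, $\varepsilon$ is known and smaller than an absolute constant, and $c,C$ denote positive absolute constants that may change from line to line.

A *decoder* is a randomized algorithm that queries the models and emits tokens $Y_1,Y_2,\dots$. It has no other access to $p$. Let $q_{t,n}$ be the law of $Y_{t+1},\dots,Y_{t+n}$. We call the output

- *$\varepsilon'$-accurate* if $\mathrm{KL}(p_n\|q_{t,n})\le n\varepsilon'$ for all $t\ge0$ and $n\ge1$;
- *$\varepsilon'$-calibrated* if $\mathrm{TV}(p_n,q_{t,n})\le\sqrt{n\varepsilon'}$ for all $t\ge0$ and $n\ge1$.

The first property implies the second by Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use $\mathrm{Hel}(P,P'):=\sum(\sqrt P-\sqrt{P'})^2\le\min\{\mathrm{KL}(P\|P'),\,2\mathrm{TV}(P,P')\}$.

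A decoder has *budget* $Q\ge1$ if, for all models and all $T$, it emits its first $T$ tokens using at most $QT$ queries in expectation. In Table 1, "polynomially many" means $Q=\mathrm{poly}(1/\varepsilon)$. The lower bounds allow unlimited computation between queries.

## 4 Calibration and Long Generations

This section gives the upper bounds. All proofs are in the appendices.

### 4.1 Error amplification and two baselines

Stationarity alone does not help ordinary sampling. As in Remark A.1 of Braverman et al., let $F$ follow $p$, but switch permanently to uniform noise with probability $\varepsilon/2$ at each step. This model satisfies (1), and its late windows are noise.

Our decoders share two devices. To *concatenate* segments of length $L$ means to join independent copies and then delete a uniformly random number in $\{0,\dots,L-1\}$ of initial tokens. The result is stationary.

To *add the fallback* to a decoder means to toss one coin at the start. With probability $1-\varepsilon$, run the decoder. Otherwise, draw $j\ge1$ with probability $3\cdot4^{-j}$ and concatenate segments drawn from $F_{2^j}$. Given $t$ and $n$, take the least $j\ge1$ with $2^j\ge n$. A segment of that length starts at position $t+1$ with probability $3\varepsilon8^{-j}$. Hence
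$$
q_{t,n}\ge\frac{\varepsilon}{3n^3}F_n,\qquad\text{and so}\qquad \mathrm{KL}(p_n\|q_{t,n})\le \mathrm{KL}(p_n\|F_n)+\log\frac{3n^3}{\varepsilon}. \tag{2}
$$

**Lemma 4.1.** (Baselines) *Suppose (1) holds.*

1. *Concatenating segments from $F_L$ with $L=\lceil\varepsilon^{-1/2}\rceil$, with the fallback, gives $O(\sqrt\varepsilon\log(1/\varepsilon))$-accurate output.*
2. *With unlimited queries to $F$, one can produce $O(\varepsilon\log(1/\varepsilon))$-accurate output.*
3. *No decoder guarantees $\varepsilon'$-calibrated output with $\varepsilon'<\varepsilon/4$.*

### 4.2 Calibration with a reverse model

Split a string of even length $s$ into halves $xy$, and define two laws on such strings:
$$
A(xy)=F(xy),\qquad B(xy)=F(y)\,R(x\mid y).
$$
Both are close to $p_s$. Under $A$, the first half has exactly the law of a fresh generation. Under $B$, the second half does. Coupling the two laws lets us give this property to both halves, while rarely changing the string. We then recurse on the halves.

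An interval is *aligned* if it has the form $\{is+1,\dots,(i+1)s\}$, where $s$ is its length.

> **Algorithm 1: Multiscale Calibration**
>
> **Input:** models $F,R$ and an integer $1\le k\le1/\varepsilon$. Let $L=k2^J$ be minimal with $L\ge2/\varepsilon$.
>
> To produce one segment:
> 1. Draw $w\sim F_L$.
> 2. For $s=L,L/2,\dots,2k$, perform *round $s$*:
>    - Draw a single threshold $\xi_s$ uniformly from $[0,1]$.
>    - For each aligned interval of length $s$, with current content $xy$: if $\xi_sA(xy)>B(xy)$, replace $y$ by the second half of an independent sample from the law proportional to $(B-A)_+$.
> 3. Return $w$.
>
> **Output:** concatenate these segments, and add the fallback.

The replacement is sampled by drawing from $B$ and accepting with probability $(1-A/B)_+$.

**Lemma 4.2.** (Invariance and cost) *For any models $F,R$, each aligned interval of length $s$ has law exactly $F_s$ at the start of round $s$. At the end, each aligned interval of length $k$ has law exactly $F_k$. The first $T$ output tokens cost $O((T+1/\varepsilon)\log(1/\varepsilon))$ queries in expectation.*

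**Theorem 4.3.** (Calibration at every scale) *Suppose (1) holds. The output of Algorithm 1 is stationary and satisfies (2). For all $t$ and all $n\le1/\varepsilon$,*
$$
\mathrm{TV}(p_n,q_{t,n})\le\sqrt{k\varepsilon}+C\Delta,\qquad \mathrm{KL}(p_n\|q_{t,n})\le k\varepsilon+C\Delta,
$$
*where*
$$
\Delta=\begin{cases}n\sqrt{\varepsilon/k}&\text{if } n\le k,\\[2pt] \sqrt{n\varepsilon}\,\big(1+\log(n/k)\big)&\text{if } n> k.\end{cases}
$$

The two displayed bounds use (1) only at lengths below $4/\varepsilon$. Sharing the threshold within a round is what gives the square root of $n$. A window meets about $n/s$ intervals of length $s$, each altered with probability about $\sqrt{s\varepsilon}$. With a common threshold these alterations tend to occur together, and the window is affected with probability only $O(\sqrt{n\varepsilon})$ in each round.

**Corollary 4.4.** (No amplification) *Suppose (1) holds.*

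1. *With $k=1$, for all $t$, all $n$ and all $f:[M]^n\to[0,1]$,*
$$
\big|\mathbb E f(Y_{t+1},\dots,Y_{t+n})-\mathbb E_{p_n}f\big|\le C\sqrt{n\varepsilon}\,\log 2n .
$$
*In particular, the output is $O(\varepsilon\log^2(1/\varepsilon))$-calibrated.*
2. *With $k=\lceil\varepsilon^{-1/3}\rceil$, the output is $O(\varepsilon^{2/3})$-accurate.*

For example, consider the entropy of the forward model's prediction given the last $n$ tokens. Under Algorithm 1 with $k=1$, its mean is constant in time and within $C\sqrt{n\varepsilon}\log(2n)\log M$ of its mean on real text. This holds for all $n$ simultaneously. By (2), the per-token cross entropy of the output on $T$ real tokens exceeds that of $F$ by at most $\log(3T^3/\varepsilon)/T$.

**Rare events.** For an event that almost never occurs in real text, one would like error $n\varepsilon$ in place of $\sqrt{n\varepsilon}$. The same comparison of $A$ and $B$ gives this if we reject drafts instead of correcting them.

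**Theorem 4.5.** (Rare events stay rare) *Suppose (1) holds. There is a decoder, with the same expected cost as Algorithm 1, such that for all $t,n$ and all $E\subseteq[M]^n$,*
$$
q_{t,n}(E)\le11\,p_n(E)+Cn\varepsilon\log^3(1/\varepsilon).
$$

## 5 Calibration and Computation

Corollary 4.4(1) and Theorem 4.5 each recover one consequence of $\varepsilon$-accuracy, up to logarithms. The next theorem shows that no efficient decoder recovers both. Write $\Lambda=\log(Q/\varepsilon)$.

**Theorem 5.1.** (Bias or impossible text) *There is a constant $c>0$ with the following property. Fix a decoder with budget $Q$ and an integer $n$ with $\Lambda/c\le n\le c/(\varepsilon\Lambda)$. There exist a stationary source over five symbols, models $F,R$ satisfying (1), a length $\ell=O(\Lambda)$ and a time $t$ such that*
$$
\max\Big\{\mathrm{TV}(p_\ell,q_{t,\ell}),\ \ 1-q_{t,n}(\operatorname{supp}p_n)\Big\}\ \ge\ \frac{c\sqrt{n\varepsilon}}{\Lambda^{5/2}} .
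$$

In the hard source, each paragraph spells out one gate of a fast Hadamard transform. Word frequencies reveal the input of the transform, which the models know. To reproduce those frequencies using valid paragraphs, a decoder would have to predict the output of the transform.

**Corollary 5.2.** (The exponent $2/3$ is optimal) *Let $\Lambda\le\varepsilon^{-1/10}$. If a decoder with budget $Q$ has $\varepsilon'$-accurate output whenever (1) holds, then $\varepsilon'\ge c\,\varepsilon^{2/3}/\Lambda^4$.*

Thus, for fixed $0<\theta\le1/3$, accuracy $\varepsilon^{2/3+\theta}$ requires budget $\exp(\Omega(\varepsilon^{-\theta/4}))$.

**Decoding without a reverse model.** A forward model tells us where a context leads. It does not tell us how much probability flows into that context, and this can be hidden from any efficient decoder.

**Theorem 5.3.** (Restarts are optimal for forward models) *Suppose a decoder with budget $Q$ queries only $F$, and has $\varepsilon'$-calibrated output whenever $F$ is $\varepsilon$-accurate for a stationary source. Then $\varepsilon'\ge c\sqrt\varepsilon/\Lambda^3$.*

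Lemma 4.1, Corollaries 4.4 and 5.2, and Theorem 5.3 together establish Table 1.

## 6 Conclusion

For stationary sources, a reverse model removes the dependence of calibration error on the generation length, at every scale and with logarithmic overhead. In KL divergence, efficient generation is necessarily less accurate than prediction: error $\varepsilon$ becomes $\varepsilon^{2/3}$, or $\varepsilon^{1/2}$ without a reverse model.

The total variation bounds are informative for windows shorter than about $1/\varepsilon$, which is the range in which (1) constrains total variation. Our results concern unprompted generation and black-box access, and we have not tested the decoder empirically. Guarantees conditional on a prompt remain open, as does the necessity of the factor $\log 2n$.

## A Proofs for Section 4

We use the following consequence of convexity. If $q\ge\alpha\,\mathbb E_\omega q^\omega$ for probability laws $q,q^\omega$, then
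$$
\mathrm{KL}(P\|q)\le\log\frac1\alpha+\mathbb E_\omega \mathrm{KL}(P\|q^\omega),\qquad \mathrm{TV}(P,q)\le1-\alpha+\mathbb E_\omega\mathrm{TV}(P,q^\omega). \tag{3}
$$

**Proof (of Lemma 4.1).** For the first claim, let $n\le L/2$. With probability at least $(1-\varepsilon)(1-n/L)$, the fallback is not used and the window lies in one segment. At any fixed position in a segment its divergence is at most $L\varepsilon$, by data processing and stationarity. So (3) gives $O(n\sqrt\varepsilon)$. For $n>L/2$, use (2).

For the second claim, let $N=\lceil1/\varepsilon\rceil$ and query all contexts shorter than $N$. Choose a law $q^*$ on $[M]^N$ whose first and last $N-1$ tokens have the same law, and with $\mathrm{KL}(q^*_n\|F_n)\le n\varepsilon$ for all $n\le N$. One exists, since $p_N$ qualifies. Run its stationary Markov extension and add the fallback.

For $n>N$, use (2). For $n\le N$, write $q=q_{t,n}$. The triangle inequality gives $\mathrm{Hel}(p_n,q^*_n)\le4n\varepsilon$, and then $\mathrm{Hel}(p_n,q)\le12n\varepsilon$. Also $q\ge\gamma F_n$ with $\gamma=\varepsilon/(3n^3)\le e^{-2}$.

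Put $d(u,v)=u\log(u/v)-u+v\ge0$, so that KL is a sum of such terms. On strings with $p_n/q\le\gamma^{-2}$, use the standard inequality
$$
d(u,v)\le\big(2+\log_+(u/v)\big)(\sqrt u-\sqrt v)^2
$$
(cf. Birgé and Massart, 1998), which can be checked by differentiating in $\sqrt{u/v}$. On the other strings, $p_n/F_n\ge\gamma p_n/q\ge\sqrt{p_n/q}\ge e^2$. There $d(p_n,q)\le2p_n\log(p_n/F_n)\le4d(p_n,F_n)$. Summing,
$$
\mathrm{KL}(p_n\|q)\le12\big(2+2\log(1/\gamma)\big)n\varepsilon+4n\varepsilon .
$$

For the third claim, fair coin flips are an $\varepsilon$-accurate model for each of the two i.i.d. sources with head probabilities $(1\pm\sqrt\varepsilon)/2$. The law of $Y_1$ is at distance at least $\sqrt\varepsilon/2$ from one of them. ∎

**Proof (of Lemma 4.2).** We induct over the rounds. Suppose an aligned interval has content $xy\sim A=F_s$ at the start of round $s$. Its first half is unchanged and has law $F_{s/2}$. The threshold $\xi_s$ is independent of $xy$. So a replacement occurs with probability $\sum(A-B)_+=\sum(B-A)_+=\mathrm{TV}(A,B)$, and the second half ends the round equal to $y$ with probability
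$$
\sum_x\min(A,B)(xy)+\sum_x(B-A)_+(xy)=\sum_xB(xy)=F(y).
$$
This calculation involves one interval at a time, so sharing $\xi_s$ does not affect it.

Evaluating $A$ and $B$, or sampling from $B$, takes $O(s)$ queries. Each rejection sampling trial succeeds with probability $\mathrm{TV}(A,B)$, which is also the probability that a replacement is needed. The expected number of trials per interval is therefore at most one. A segment costs $O(L\log L)$ queries in expectation, where $L<4/\varepsilon$, and at most $T/L+2$ segments are needed. The fallback costs $O(T)$ in expectation. ∎

Define the *disagreement* of a string of even length by $g=\log_+(A/B)$, with $g=0$ when $A=0$. Let $h(x)=\min(x^2,x)$ for $x\ge0$.

**Lemma A.1.** *Under (1), $\mathbb E_{p_s}h(g)\le28\,s\varepsilon$.*

**Proof.** By stationarity, the second half of a sample from $p_s$ has law $p_{s/2}$. The chain rule gives
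$$
\mathrm{KL}(p_s\|B)=\mathrm{KL}(p_{s/2}\|F_{s/2})+\mathrm{KL}(p_s\|R_s)-\mathrm{KL}(p_{s/2}\|R_{s/2})\le\tfrac32s\varepsilon .
$$
For $P\in\{A,B\}$, let $X_P=\log(p_s/P)$. We have $\mathbb E_{p_s}e^{-X_P}\le1$, and $x+e^{-x}-1\ge h(|x|)/e$ for all real $x$. Hence $\mathbb E_{p_s}h(|X_P|)\le e\,\mathrm{KL}(p_s\|P)$. Finally $g\le|X_A|+|X_B|$, so $h(g)\le4h(|X_A|)+4h(|X_B|)$. The resulting bound is $10e\,s\varepsilon$. ∎

**Proof (of Theorem 4.3).** Stationarity and (2) hold by construction.

*A fixed window in a segment.* Let $I$ be an interval of length $n$ in a segment, and let $q_I$ be the law of its final content. Let $v$ be the smallest aligned interval containing $I$ among those of lengths $k,2k,\dots,L$. For $s=2k,4k,\dots,|v|$, let $V_s$ be the set of aligned intervals of length $s$ that meet $I$. They lie in $v$, and
$$
s|V_s|\le\min(n+2s,\ L).
$$
For a string $w$ indexed by $v$, write $w_u$ for its restriction to $u$, and put
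$$
G(w)=\sum_s\max_{u\in V_s}g(w_u).
$$
If $|v|=k$, the sum is empty.

Let $w$ be the content of $v$ at the start of round $|v|$, or its final content if $|v|=k$. By Lemma 4.2, $w\sim F_{|v|}$. Suppose that
$$
\xi_s\le\exp\big(-\max_{u\in V_s}g(w_u)\big)\qquad\text{for every } s=2k,\dots,|v|.
$$
Then no member of any $V_s$ undergoes a replacement. This follows by induction from the largest $s$, because for $s<|v|$ each member of $V_s$ lies in a member of $V_{2s}$. So the final content of $I$ is $w_I$.

These thresholds are independent of each other and of $w$, so the event has conditional probability $e^{-G(w)}$. Hence $q_I$ dominates the marginal on $I$ of the measure $F_{|v|}e^{-G}$. The marginal of $p_{|v|}$ on $I$ is $p_n$. The log-sum inequality, and the bound $(p-Fe^{-G})_+\le(p-F)_++pG$, give respectively
$$
\mathrm{KL}(p_n\|q_I)\le|v|\varepsilon+\mathbb E_pG,\qquad \mathrm{TV}(p_n,q_I)\le\sqrt{|v|\varepsilon}+\mathbb E_pG. \tag{4}
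$$

*Bounding $G$.* Since $x\le\sqrt{h(x)}+h(x)$, we have $\max_u g(w_u)\le\sqrt{\sum_uh(g(w_u))}+\sum_uh(g(w_u))$. Lemma A.1 and Jensen's inequality yield
$$
\mathbb E_p\max_{u\in V_s}g(w_u)\le\sqrt{28s|V_s|\varepsilon}+28s|V_s|\varepsilon\le C\sqrt{(n+s)\varepsilon},
$$
where we used $L\varepsilon<4$. Let $\Gamma(I)=\sum_{s=2k,4k,\dots,|v|}\sqrt{(n+s)\varepsilon}$. If $|v|>k$, the last term of $\Gamma(I)$ bounds both $|v|\varepsilon$ and $\sqrt{|v|\varepsilon}$ up to a constant. So (4) becomes
$$
\mathrm{KL}(p_n\|q_I)\le k\varepsilon+C\Gamma(I),\qquad \mathrm{TV}(p_n,q_I)\le\sqrt{k\varepsilon}+C\Gamma(I). \tag{5}
$$

*Averaging over the offset.* The output window lies in one segment with probability at least $1-n/L\ge1-n\varepsilon/2\ge1/2$. For $s\ge2k$, the event $|v|\ge s$ requires the window to cross a boundary between aligned intervals of length $s/2$. This has probability at most $2n/s$. Conditional on lying in one segment, therefore,
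$$
\mathbb E\,\Gamma(I)\le2\sum_{s=2k,4k,\dots}\min\Big(1,\frac{2n}s\Big)\sqrt{(n+s)\varepsilon}\le C\Delta .
$$
Indeed, each term with $s\le n$ is $O(\sqrt{n\varepsilon})$. The terms with $s>n$ are $O(n\sqrt{\varepsilon/s})$ and decay geometrically.

Now combine (5) with (3), taking $\alpha=(1-\varepsilon)(1-n\varepsilon/2)$. The additional terms are $O(n\varepsilon)$, and $n\varepsilon\le\Delta$. ∎

**Proof (of Corollary 4.4).** The first claim is Theorem 4.3 for $n\le1/\varepsilon$, and is trivial for larger $n$. For the second, note that $\Delta\le2n\sqrt{\varepsilon/k}$ for every $n$. So the divergence is $O(n\varepsilon^{2/3})$ for $n\le1/\varepsilon$. For larger $n$, (2) gives $O(n\varepsilon\log(1/\varepsilon))$. ∎

**Proof (of Theorem 4.5).** Let $\lambda=\log_2(1/\varepsilon)$, and let $L$ be the largest power of two with $L\le1/(112\varepsilon\lambda^3)$. Draw $w\sim F_L$, and accept it if $g(w_u)\le1/\lambda$ for every aligned interval $u$ of length $2,4,\dots,L$. Concatenate accepted segments.

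By Lemma A.1 and Markov's inequality, a sample from $p_L$ is rejected with probability at most $\sum_s(L/s)\,28s\varepsilon\lambda^2\le1/4$. Also $\mathrm{TV}(p_L,F_L)\le1/4$. So a draft is accepted with probability at least $1/2$, which gives the cost bound.

Let $\nu_u(\cdot)=\Pr[w_u=\cdot\ \text{and } w\text{ is accepted}]$. Suppose $\nu_u\le KF_{|u|}$. Summing over the second half of $u$ gives the same bound, with factor $K$, on the first half. On the support of $\nu_u$ we have $A\le e^{1/\lambda}B$, so summing over the first half gives factor $Ke^{1/\lambda}$ on the second half. The whole segment has $K=1$, and there are at most $\lambda$ levels. Hence every aligned dyadic interval $v$ of an accepted segment has law at most $2eF_{|v|}$.

Pointwise, $F\le2p+2(\sqrt F-\sqrt p)^2$. So a window whose smallest enclosing aligned dyadic interval is $v$ belongs to $E$ with probability at most $2e\,(2p_n(E)+2|v|\varepsilon)$. Over the offset, the window crosses a segment boundary with probability at most $n/L$. On the complementary event, the contribution of $|v|$ to the expectation is at most $1+\sum_s s\cdot2n/s\le3n\lambda$. Thus $q_{t,n}(E)\le n/L+4e\,p_n(E)+12e\,n\varepsilon\lambda$. ∎

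## B Proofs for Section 5

Both constructions use the alphabet $\{0,1,+,-,\#\}$ and $D=\lceil C_0\Lambda\rceil$ for a large constant $C_0$. Each source concatenates independent *paragraphs* of a fixed length $m$, with a uniformly random offset, and is therefore stationary. The symbol $\#$ occurs exactly at the start of each paragraph.

**Proof (of Theorem 5.1).**

*Step 1: the transform.* Let $Z=\{1,2,3,4\}^D$. For $1\le i\le D$, let $U_i$ be the orthogonal matrix on $\mathbb R^Z$ that applies a normalized $4\times4$ Hadamard matrix to coordinate $i$. Each row and column of $U_i$ has four nonzero entries, all equal to $\pm\frac12$. Draw $a_0\in\{\pm1\}^Z$ uniformly, and set
$$
a_i=U_ia_{i-1}\quad(1\le i\le D),\qquad a_{D+1}=a_D .
$$
The mean of $a_i(z)^2$ over $z$ is $1$. Each $a_D(z)$ is a linear combination of all entries of $a_0$, with coefficients $\pm2^{-D}$.

Let $S=4\sqrt D$, and call $a_0$ *good* if $|a_i(z)|\le S$ for all $i,z$. By Hoeffding's inequality, $a_0$ fails to be good with probability at most $2(D+1)4^De^{-8D}\le4^{-D}$.

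A *literal* is a triple $(i,z,\sigma)$ with $0\le i\le D$, $z\in Z$ and $\sigma=\pm1$. Its *value* is $\sigma a_i(z)$. For $1\le i\le D+1$, $z\in Z$ and $\tau=\pm1$, define a *clause* $(i,z,\tau)$ of six literals:

- If $i\le D$, take two copies of $(i,z,\tau)$, and the four literals $(i-1,z',-2\tau U_i(z,z'))$ with $U_i(z,z')\ne0$. The values sum to $0$.
- If $i=D+1$, take two copies of $(D,z,\tau)$ and four copies of $(D,z,-\tau)$. The values sum to $-2\tau a_D(z)$.

*Step 2: the source.* A *word* has length $\ell=3D+2$. The word for $(i,z,\sigma)$ consists of a fresh uniform sign $\alpha$, then $3D$ bits encoding $(i,z)$, then the sign $\alpha\sigma$. An incomplete word shows at most one of its two signs, and that sign is uniform and independent of the literal.

Let $r$ be the largest integer such that $m=6r\ell+1$ satisfies $2m\le n$, and put $\delta=\sqrt{m\varepsilon/12}$. For small enough $c$, the assumptions on $n$ give $r\ge1$, $m\ge n/4$ and $\delta S\le1$.

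For good $a_0$, generate a paragraph as follows. Draw $(i,z)$ uniformly from $\{1,\dots,D+1\}\times Z$, and draw $\tau$ with mean $\delta a_i(z)$. Assign the six literals of the clause to six *slots* in uniformly random order. Write $\#$, followed by $r$ words for each slot in turn. This defines $p$. Let $p^0$ be the same process with $\tau$ uniform, which does not depend on $a_0$.

We compute the law of the literal in one slot. Its index $(i,z)$ has the same law under $p$ and $p^0$. For $1\le i<D$, the expected signed count of the index $(i,z)$, summed over all clause indices, is
$$
2\delta a_i(z)-2\delta\sum_{z'}U_{i+1}(z',z)\,a_{i+1}(z')=0
$$
by orthogonality. For $i=D$ it is $2\delta a_D(z)-2\delta a_{D+1}(z)=0$. For $i=0$ it is $-2\delta a_0(z)$, from four occurrences. Therefore the likelihood ratio of one slot's literal under $p$ to that under $p^0$ is
$$
\rho(i,z,\sigma)=1-\tfrac\delta2\,\sigma\,a_0(z)\,\mathbf 1\{i=0\}. \tag{6}
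$$

*Step 3: the models.* Define
$$
F(w)=p^0(w)\,\rho(\text{first complete word of }w),\qquad R(w)=p^0(w)\,\rho(\text{last complete word of }w),
$$
with $\rho=1$ if $w$ has no complete word.

Appending a token changes the factor in $F$ only when it completes the first word. Under $p^0$, that token is a uniform sign given the preceding tokens, since those carry no information about $\tau$. The factor $\rho$ averages to one over this sign. So $F$ is a consistent forward model, and by symmetry $R$ is a consistent reverse model. On contexts with $p^0(w)=0$, let both return the uniform distribution. The models are defined for every $a_0$, and each query can be answered by reading at most one entry of $a_0$.

To verify (1) for good $a_0$, condition on the offset and use convexity. If a window meets at most one slot, (6) shows that its law under $p$ is exactly $p^0\rho$. Otherwise its divergence from $p^0\rho$ is at most its divergence from $p^0$, because $\mathbb E_p\log\rho\ge0$ by (6). That divergence is at most $\delta^2$ for each paragraph whose slots the window meets, since a sign with mean $b$ has divergence at most $b^2$ from a fair sign.

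Let $N$ count the slots that start inside the window after its first token. If the window meets at least two slots, it meets at most $2N$ of them. For a window of length $n'$, $\mathbb EN\le6n'/m$. So both models have divergence at most $12n'\delta^2/m=n'\varepsilon$.

*Step 4: the decoder cannot bias the clause sums.* Let $T=\lceil D^3/\varepsilon\rceil$, and let $Y$ be the first $T$ output tokens. Consider the substrings of $Y$ that are possible paragraphs under $p^0$. They are disjoint, so there are at most $T/m$ of them. Let $\Psi$ be the sum, over these paragraphs, of the six literal values.

Condition on the decoder's coins and on the entries of $a_0$ that were read. This fixes $Y$, and the unread entries remain independent and uniform. So $|\mathbb E[a_D(z)\mid\cdot\,]|$ is at most $2^{-D}$ times the number of queries. Each paragraph contributes $0$ or $\pm2a_D(z)$ to $\Psi$. Averaging over $a_0$ and the coins,
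$$
|\mathbb E\Psi|\le2(T/m)\,QT\,2^{-D}.
$$
Always $|\Psi|\le2(T/m)2^D$, so those $a_0$ that are not good contribute at most $2(T/m)2^{-D}$ to this expectation. Hence some good $a_0$ satisfies
$$
\mathbb E[\Psi\mid a_0]\ \ge\ -8\,\frac Tm\,QT\,2^{-D}\ \ge\ -\frac Tm\cdot\frac{\delta}{2(D+1)}, \tag{7}
$$
where the last step holds for large $C_0$. Fix this $a_0$ from now on.

*Step 5: good output would bias them.* Put
$$
\gamma=\max_{t\le T}\mathrm{TV}(p_\ell,q_{t,\ell}),\qquad \beta=\max_{t\le T}\big(1-q_{t,2m}(\operatorname{supp}p_{2m})\big).
$$
For a string of length $\ell$, let $\phi$ be the value of its literal if it is a word, and $0$ otherwise. Let $\Phi=\sum_{t=0}^{T-\ell}\phi(Y_{t+1},\dots,Y_{t+\ell})$.

Under $p$, the mean clause sum is $-2\delta/(D+1)$, so $\mathbb E_{p_\ell}\phi=-2r\delta/(m(D+1))$. Since $|\phi|\le S$ and $T-\ell+1\ge T/2$,
$$
\mathbb E\Phi\le-\frac{Tr\delta}{m(D+1)}+2S\gamma T. \tag{8}
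$$
The words that lie inside paragraphs of $Y$ contribute exactly $r\Psi$ to $\Phi$. If $m\le t\le T-m$ and $(Y_{t-m+1},\dots,Y_{t+m})\in\operatorname{supp}p_{2m}$, then any word starting at $t+1$ lies inside a paragraph. Hence
$$
\mathbb E|\Phi-r\Psi|\le S(2m+\beta T). \tag{9}
$$
Combining (7), (8) and (9), and using $r/m\ge1/(7\ell)$,
$$
2\gamma+\beta+\frac{2m}T\ \ge\ \frac{\delta}{14\,\ell\,(D+1)\,S}.
$$
We have $2m/T\le24\delta^2/D^3\le24\delta/(SD^3)$, which is at most half of the right side for large $D$. So $\max(\gamma,\beta)\ge c\,\delta/D^{5/2}$. Finally, $\delta\ge\sqrt{n\varepsilon/48}$, and extending an impossible window of length $2m$ to length $n$ keeps it impossible. ∎

**Proof (of Corollary 5.2).** Apply Theorem 5.1 with $n=\lceil\varepsilon^{-1/3}\Lambda^2\rceil$, which lies in the allowed range. If the first term of the maximum is large, Pinsker's inequality gives $\ell\varepsilon'\ge c\,n\varepsilon/\Lambda^5$. If the second is large, then
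$$
n\varepsilon'\ge\mathrm{KL}(p_n\|q_{t,n})\ge-\log q_{t,n}(\operatorname{supp}p_n)\ge c\sqrt{n\varepsilon}/\Lambda^{5/2}.
$$
In both cases $\varepsilon'\ge c\,\varepsilon^{2/3}/\Lambda^4$. ∎

**Proof (of Theorem 5.3).** Set
$$
\delta=\varepsilon^{1/4},\qquad \theta=\frac{\delta}{1-\delta^2},\qquad r=\lceil2/\sqrt\varepsilon\,\rceil,\qquad \ell=D+2,\qquad m=1+2D+2r\ell\le4r\ell .
$$

*Step 1: the source.* A *key* is a string $x\in\{0,1\}^{2D}$. A *label* is a pair $y=(z,\sigma)\in\{0,1\}^D\times\{\pm1\}$. Its *word* is the symbol $+$, followed by $z$, followed by the sign $\sigma$.

Draw independent uniform signs $a(z)$, and let $\chi(z,\sigma)=\sigma a(z)$. For each key $x$, independently draw two labels $f_1(x),f_2(x)$ from the law $(1+\delta\chi(y))\,2^{-D-1}$. The pair $(a,f)$ is the *instance*.

To generate a paragraph, draw $x$ uniformly. Choose $j\in\{1,2\}$ with probability
$$
\tfrac12\Big(1+\theta\big[\chi(f_{3-j}(x))-\chi(f_j(x))\big]\Big),
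$$
and set $y=f_j(x)$. Write $\#x$, then $r\ell$ copies of the symbol $-$, then $r$ copies of the word for $y$.

Let $\mu$ be the law of $y$. Given $a$, it is an average of $2^{2D}$ independent probability vectors, one for each key. Each has uniform mean, because
$$
(1+\delta\chi)(1+\theta\delta-\theta\chi)=1\qquad\text{for }\chi=\pm1 .
$$
Bounding KL by the chi-squared divergence gives $\mathbb E\,\mathrm{KL}(\mu\|\mathrm{Unif})\le2^{D+1}/2^{2D}$. Call the instance *good* if $\mathrm{KL}(\mu\|\mathrm{Unif})\le\varepsilon/4$. It fails to be good with probability at most $2^{3-D}/\varepsilon$.

*Step 2: the model.* Let $F$ be the same process with two changes. The index $j$ is uniform. In an initial paragraph whose $\#$ has been cropped away, $y$ is uniform and independent of $x$.

For a window of length $n$, condition on the offset and add the divergences of the independent paragraphs. There are three contributions.

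- Each paragraph that starts in the window costs at most $4\theta^2$. Their expected number is $n/m$, so they contribute at most $n\varepsilon/2$.
- A cropped initial paragraph costs at most $\varepsilon/4$, unless the window meets both its key and its words.
- In that remaining case it costs at most $\log2^{D+1}\le\ell$. This has probability at most $2D/m\le1/r$ and requires $n>r\ell$. So it contributes at most $n/r^2\le n\varepsilon/4$.

Thus $F$ is $\varepsilon$-accurate for every good instance.

On a context of positive probability that contains $\#$, the prediction of $F$ depends only on the suffix that starts at the last $\#$. Use this rule on all contexts containing $\#$, and predict uniformly whenever the relevant string has probability zero. Contexts without $\#$ do not involve $f$. Each query can then be answered by looking up $(f_1(x),f_2(x))$ for at most one key.

*Step 3: the decoder inherits the hidden bias.* Run the decoder for $3m$ tokens, obtaining $Y$, and then also look up every key that follows a $\#$ in $Y$. The *view* consists of the decoder's coins and all these lookups. It determines whether $Y$ is *valid*, meaning $Y\in\operatorname{supp}p_{3m}$.

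Let $\mathcal D$ be the event that all labels returned by distinct lookups, two for each key, have different $z$ components. These components are independent and uniform, and the expected number of lookups is at most $3m(Q+1)$. Applying Markov's inequality at $2^{D/3}$ lookups, followed by a union bound, gives
$$
\Pr[\mathcal D^c]\le\big(3m(Q+1)+2\big)\,2^{-D/3}.
$$
The posterior of $a$ is proportional to $\prod(1+\delta\sigma a(z))$, taken over the returned labels $(z,\sigma)$. On $\mathcal D$, therefore, $\mathbb E[\chi(y)\mid\text{view}]$ equals $\delta$ for each returned label $y$, and is at least $-\delta$ for every label.

For a string of length $\ell$, let $\phi=\chi(y)$ if it is the word for $y$, and $\phi=0$ otherwise. Let $\Phi=\sum_{t=m}^{2m-1}\phi(Y_{t+1},\dots,Y_{t+\ell})$. Words start at least $\ell-1$ positions apart, so this sum involves at most $7r$ words. If $Y$ is valid, it involves exactly $r$ words. Each of them has its key inside $Y$, and so is the word of a returned label. Writing $\bar\beta$ for the probability, over the instance and the coins, that $Y$ is invalid,
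$$
\mathbb E\Phi\ \ge\ r\big[\delta(1-8\bar\beta)-8\Pr[\mathcal D^c]\big]. \tag{10}
$$

If $\sqrt{3m\varepsilon'}>1/20$, then $\varepsilon'\ge c\sqrt\varepsilon/\Lambda$ and we are done. Otherwise, calibration makes $Y$ invalid with probability at most $1/20$ on every good instance. For large $C_0$ we get $\bar\beta\le1/16$, and (10) gives $\mathbb E\Phi\ge r\delta/3$.

On a good instance, Pinsker's inequality gives $|\mathbb E_\mu\chi|\le\sqrt\varepsilon$, so $|\mathbb E_{p_\ell}\phi|\le(r/m)\sqrt\varepsilon$. Calibration at length $\ell$ then gives
$$
\mathbb E\Phi\ \le\ r\sqrt\varepsilon+2m\sqrt{\ell\varepsilon'}+7r\,2^{3-D}/\varepsilon .
$$
The first and last terms sum to at most $r\delta/12$. Hence $\sqrt{\ell\varepsilon'}\ge r\delta/(8m)\ge\delta/(32\ell)$, and so $\varepsilon'\ge c\sqrt\varepsilon/\Lambda^3$. ∎
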